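# Dimension Matters: When Node Merging Recovers Relevance in Unbiased Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In unbiased learning to rank (ULTR), click probabilities determine relevance exactly when the *identifiability graph* (IG) of the dataset is connected. When it is not, *node merging* reconnects it by tying together similar bias factors along a minimum spanning tree. We ask whether this repair becomes accurate as the dataset grows. We consider $n$ bias factors with uniformly random features in $[0,1]^d$, split into IG components of a fixed size $m\ge2$. For every non-constant Lipschitz log-observation function, we prove that the error of node merging is $n^{1/6-1/d}$ up to logarithmic factors, with no logarithmic loss in the lower bound. Node merging therefore recovers relevance **if and only if $d\le5$**. For $d\ge7$, it orders a given pair of documents correctly with probability tending to $1/2$, even from exact click probabilities. The cause is the choice of tree. Merging along shortest paths is within a factor of two of the optimal worst-case error on every dataset, and in our model it attains the optimal rate $n^{-1/d}\log n$ in every dimension.

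## 1 Introduction

ULTR learns relevance from biased clicks through the **examination hypothesis**:
$$P(\text{click})=\underbrace{r(\text{ranking features})}_{\text{relevance}}\cdot\underbrace{o(\text{bias factors})}_{\text{observation}}.$$
Chen et al. (2024) proved that fitting this product recovers $r$ up to scale if and only if the IG is connected. They also observed that fine-grained bias factors tend to disconnect it. Their remedy for factors that cannot be swapped, such as user contexts, is node merging. It forces nearby bias factors in different components to share an observation estimate, and selects these pairs with a minimum spanning tree (MST). The following variant of their opening example is a natural test of this remedy.

**Example 1.** Each of $K$ query-document pairs is displayed in two fresh contexts, each described by $d$ continuous features. The IG consists of $K$ disjoint edges, so no amount of data connects it. However, the contexts fill the feature space as $K$ grows, and the error of every individual merge tends to zero.

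A larger dataset makes each merge more accurate, but it also requires more merges. This raises a question: *does node merging recover relevance when enough data is collected?* The existing guarantee adds absolute errors along tree paths. It does not say how long those paths are or whether the errors cancel.

The answer depends on the dimension of the bias features. Our contributions are as follows:

1. We determine the error exponent of node merging and show that recovery holds exactly when $d\le5$ (§3).
2. We show that for $d\ge7$ the learned order of a pair of documents is asymptotically a coin flip, which can be worse than not debiasing (§3).
3. We determine the best worst-case rate of any method, and attain it by changing the merging tree (§4).

## 2 Preliminaries

A dataset $\mathcal D$ consists of pairs $(x,t)$ of a ranking feature and a bias factor. As in the theory of Chen et al. (2024), the click probabilities $r(x)o(t)>0$ are known exactly on $\mathcal D$. The nodes of the IG are the bias factors, and two are adjacent when they occur with a common $x$. Each bias factor has a *bias feature* $X_t\in\mathbb R^d$, and
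$$o(t)=\exp f(X_t)$$
for an unknown Lipschitz function $f\le0$.

**Node merging.** Let $G_1,\dots,G_K$ be the components of the IG. The *merging cost* of two components is
$$\mathcal C(G_i,G_j)=\min_{s\in G_i,\ t\in G_j}\|X_s-X_t\|.\tag{1}$$
Node merging builds the MST for these costs and merges the minimizing pair $(s,t)$ of each tree edge. It then fits positive functions $r',o'$ with $r'o'=ro$ on $\mathcal D$ and $o'(s)=o'(t)$ for every merged pair.

For $(x,t)\in\mathcal D$, put $g(t)=\log\frac{r'(x)}{r(x)}=\log\frac{o(t)}{o'(t)}$. The fitting conditions say exactly that
$$g\text{ is constant on each }G_i,\qquad g(s)-g(t)=f(X_s)-f(X_t)\ \text{ for merged }s,t.\tag{2}$$
Since the merges form a tree, the fit exists and is unique up to scale.

**Random design.** Fix $d\ge1$ and $m\ge2$. The IG has $K$ components with $m$ bias factors each, and the $n=mK$ bias features are independent and uniform on $[0,1]^d$. The relevances and the internal structure of the components are arbitrary. Example 1 is the case $m=2$. "With high probability" means with probability tending to one as $n\to\infty$.

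## 3 Recovery by node merging

Only ratios of relevance matter for ranking, so we measure the error in these ratios.

**Definition 1 (Asymptotic recovery).** Let
$$\Delta(x_1,x_2)=\log\frac{r'(x_1)}{r'(x_2)}-\log\frac{r(x_1)}{r(x_2)},\qquad \mathrm{Err}=\max_{x_1,x_2}|\Delta(x_1,x_2)|.$$
A method *recovers relevance* if $\mathrm{Err}\to0$ in probability.

Our main result is proved in Appendix A.1.

**Theorem 1 (Main result: Error of node merging).** *Consider the random design with a fixed non-constant Lipschitz $f$. There is a constant $C=C(d,m,f)$ such that node merging satisfies the following.*

*(a) With high probability, $\mathrm{Err}\le n^{1/6-1/d}(\log n)^C$.*

*(b) For any fixed $x_1,x_2$ in different components and any $\delta\in(0,1)$,*
$$\limsup_{n\to\infty}P\Big(|\Delta(x_1,x_2)|\le\delta\,n^{1/6-1/d}\Big)\le C\sqrt\delta .$$

**Remark 1.** The exponent has an informal explanation. The components act as random shortcuts through feature space, so one expects MST paths with about $n^{1/3}$ merges, as in a random graph. Each merge contributes about $\pm n^{-1/d}$, and square-root cancellation gives $n^{1/6-1/d}$. The difficulty in proving this is that the same features determine both the tree and the errors.

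The lower bound holds for every non-constant Lipschitz $f$, including linear ones, and for a typical pair of documents. It has the following consequences (proof in Appendix A.2).

**Corollary 1 (Critical dimension).** *In the setting of Theorem 1, node merging recovers relevance if and only if $d\le5$. If $d\ge7$ and the click probabilities are bounded below by a positive constant, then:*

1. *for fixed $x_1,x_2$ in different components, $P(r'(x_1)>r'(x_2))\to1/2$;*
2. *with high probability, no $[0,1]$-valued pair $r',o'$ both satisfies the merging constraints and fits the click probabilities exactly.*

**Remark 2.** Using raw click probabilities as scores gives $\mathrm{Err}\le\max f-\min f$. This correctly orders every pair whose relevance ratio exceeds $\exp(\max f-\min f)$. For $d\ge7$, node merging misorders such a pair with probability tending to $1/2$.

## 4 Dealing with high-dimensional bias features

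We next show that the data contain enough information in every dimension.

### 4.1 Shortest-path merging

By (2), errors accumulate along paths, whereas the MST minimizes total cost. Let $\operatorname{dist}$ be the shortest-path distance between components under the costs (1), and let $\operatorname{diam}$ be its maximum. **Shortest-path merging** replaces the MST by a shortest-path tree from an arbitrary root (Appendix B). It still makes $K-1$ merges and needs no intervention.

**Proposition 1 (Optimality on every dataset).** *Fix any dataset, its bias features, and $L>0$. For every $L$-Lipschitz $f$, shortest-path merging has $\mathrm{Err}\le2L\operatorname{diam}$. For every estimator based on the dataset, its bias features and its click probabilities, there are $r$ and an $L$-Lipschitz $f$ for which $\mathrm{Err}\ge L\operatorname{diam}$.*

The proof is in Appendix A.3.

### 4.2 The optimal rate

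It remains to evaluate the diameter, which we do in Appendix A.4.

**Theorem 2 (Optimal rate).** *In the random design, there are constants $c,C>0$ depending on $d,m$ such that, with high probability,*
$$c\,n^{-1/d}\log n\le\operatorname{diam}\le C\,n^{-1/d}\log n.$$
*Hence, given the design, the minimax error over $L$-Lipschitz $f$ is $\Theta(Ln^{-1/d}\log n)$, and shortest-path merging attains it.*

**Remark 3.** Choosing the MST costs a factor of $n^{1/6}$, up to logarithms, in every dimension. For $d\le5$ this slows recovery, and for $d\ge6$ it prevents recovery.

## 5 Related work

**Relevance recovery in ULTR.** Oosterhuis (2022) showed that a perfect click fit can give wrong relevances. Chen et al. (2024) introduced the IG and node merging, and bounded the error by a weighted diameter of the merging tree. Hager et al. (2025) obtained approximate identifiability from overlapping features by chaining Lipschitz bounds along a graph. Neither analysis determines how the accumulated error behaves as the graph grows. Chen, Xi and Yu (2024) give entrywise guarantees for additive and rank-one matrices with noisy entries. The error studied here is present without noise.

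**Error accumulation.** The scale $n^{-1/d}$ is the familiar discrepancy of nearest-neighbor matching (Abadie and Imbens, 2006). The closest work in spirit is Gui and Shen (2026) on entity resolution. They show that random query orders amplify independent oracle errors by order $n^{1/3}$, while star-shaped trees avoid this. In our setting the errors are signed, and they depend on the same features as the tree.

**Random spanning trees.** The $n^{1/3}$ scale is known for MSTs with independent weights on complete graphs (Addario-Berry et al., 2009, 2017) and on random cubic graphs (Addario-Berry and Sen, 2021). These results do not cover geometric costs or the signed path sums in (2). Our proof borrows three ideas:

- the exploration walk with parabolic drift (Aldous, 1997; Riordan, 2012);
- the use of Prim's order to explore all thresholds at once (Broutin and Marckert, 2016);
- martingale bounds on excursion lengths (Nachmias and Peres, 2010).

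Proposition 1 is a standard two-point argument. The order in Theorem 2 agrees with that of typical distances in small-world models (Barbour and Reinert, 2001).

## 6 Conclusions

A connected IG and vanishing individual merging errors do not ensure recovery. In the random design, merging along the MST recovers relevance exactly when the bias features have dimension at most five. Merging along shortest paths recovers it in every dimension, at the optimal worst-case rate.

**Limitations and future work.** (1) The results assume exact click probabilities, and both theorems assume uniform features and components of equal size. (2) The divergence is slow, of order $n^{1/15}$ for $d=10$, and we report no experiments. The gains measured by Chen et al. (2024) come from finite datasets with shared contexts and clipped models, so they do not conflict with Theorem 1. (3) The logarithmic power in Theorem 1(a) is not optimized.

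## References

- Abadie, A. and Imbens, G. Large sample properties of matching estimators for average treatment effects. *Econometrica*, 2006.
- Addario-Berry, L., Broutin, N., and Reed, B. Critical random graphs and the structure of a minimum spanning tree. *Random Struct. Algorithms*, 2009.
- Addario-Berry, L., Broutin, N., Goldschmidt, C., and Miermont, G. The scaling limit of the minimum spanning tree of the complete graph. *Ann. Probab.*, 2017.
- Addario-Berry, L. and Sen, S. Geometry of the minimal spanning tree of a random 3-regular graph. *Probab. Theory Relat. Fields*, 2021.
- Aldous, D. Brownian excursions, critical random graphs and the multiplicative coalescent. *Ann. Probab.*, 1997.
- Barbour, A. and Reinert, G. Small worlds. *Random Struct. Algorithms*, 2001.
- Bollobás, B. and Chung, F. The diameter of a cycle plus a random matching. *SIAM J. Discrete Math.*, 1988.
- Broutin, N. and Marckert, J.-F. A new encoding of coalescent processes: applications to the additive and multiplicative cases. *Probab. Theory Relat. Fields*, 2016.
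- Chen, M., Liu, C., Liu, Z., Li, Z., and Sun, J. Identifiability matters: Revealing the hidden recoverable condition in unbiased learning to rank. *ICML*, 2024. Cited as Chen et al. (2024).
- Chen, Y., Xi, X., and Yu, C. L. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980, 2024.
- Gui, Z. and Shen, W. How much does one wrong answer cost? Error propagation in constraint pruning with noisy LLM oracles. arXiv:2610.25739, 2026.
- Hager, P., Zoeter, O., and de Rijke, M. Unidentified and confounded? Understanding two-tower models for unbiased learning to rank. *ICTIR*, 2025.
- Milne, S. Peano curves and smoothness of functions. *Adv. Math.*, 1980.
- Nachmias, A. and Peres, Y. The critical random graph, with martingales. *Israel J. Math.*, 2010.
- Oosterhuis, H. Reaching the end of unbiasedness: Uncovering implicit limitations of click-based learning to rank. *ICTIR*, 2022.
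- Riordan, O. The phase transition in the configuration model. *Combin. Probab. Comput.*, 2012.

# Appendix

## A Theoretical results

### A.1 Proof for Theorem 1

Throughout, $n$ is large, $h=n^{-1/d}$ and $\kappa=m/(m-1)\in(1,2]$. Constants $c,C>0$ may change from line to line, and $\tilde O$ hides a fixed power of $\log n$.

We identify bias factors with their features and call them *points*. Components of the IG are called *blocks*, and $s,t$ now denote times. Given the unlabeled point set $\mathcal P$, the blocks form a uniformly random partition of $\mathcal P$ into sets of size $m$.

Besides the Chernoff and Azuma–Hoeffding bounds, we use three classical inequalities.

- **Efron–Stein.** If $F$ is a function of independent variables and $F_i$ does not depend on the $i$th, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.
- **Freedman.** A martingale $N$ started at $0$, with increments bounded by $M$ and total conditional variance at most $V$, satisfies $P(\max|N|\ge z)\le2\exp(-z^2/(2V+2Mz/3))$.
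- **Kolmogorov–Rogozin.** If i.i.d. variables $\xi_i$ satisfy $\sup_zP(|\xi_1-z|\le\eta)\le1-p$, then $\sup_zP(|\xi_1+\dots+\xi_\ell-z|\le\eta')\le C\eta'/(\eta\sqrt{p\ell})$ for all $\eta'\ge\eta$.

#### Step 1. Geometry of the points

Let $e_1,\dots,e_{n-1}$ be the edges of the Euclidean MST of $\mathcal P$, in increasing order of length. This tree ignores the blocks. The *$j$-clusters* are the components of $(\mathcal P,\{e_1,\dots,e_j\})$. Define
$$\chi_j=\frac1n\sum_{j\text{-clusters }Q}|Q|^2,\qquad\gamma_j=\frac{\chi_j}{\kappa}-1.$$
The sequence $\gamma_j$ increases from $\gamma_0=-1/m$. With $J$ as in the next lemma, the *level* of $e_i$ is $\operatorname{lev}(e_i)=\gamma_{\min(i-1,J)}$.

**Lemma A.1.** *With high probability there is an index $J$ with the following properties.*

- *(G1) We have $\gamma_J\ge c$. The $J$-clusters have size at most $M=C\log n$ and satisfy $\sum_Q|Q|^3\le Cn$. At least $cn$ of them are singletons.*
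- *(G2) Every $e_i$ has length $\tilde O(h)$. Every ball of radius $\tilde O(h)$ contains $\tilde O(1)$ points.*
- *(G3) If $\gamma_j\ge-n^{-0.3}$, then at least $cn$ ordered pairs $(a,b)$ lie in a common $j$-cluster and have $f(b)-f(a)\ge ch$.*
- *(G4) At most $n^{0.6}$ pairs of distinct edges lie in a common $J$-cluster and have both levels in $[-n^{-0.3},n^{-0.3}]$.*

*Proof.* Let $\Gamma(\lambda)$ join two points when their distance is at most the radius of a ball of volume $\lambda/n$. Its components are the $j(\lambda)$-clusters for some index $j(\lambda)$. Put $\phi(\lambda)=\mathbb E\chi_{j(\lambda)}$. This is the expected size of the component of a given point, and it is continuous in $\lambda$.

Let $\lambda<1$ and explore that component one point at a time. Each point has a conditionally binomial number of new neighbors, with mean at most $\lambda$. Hence the component size has an exponential tail, and $\phi(\lambda)\le1/(1-\lambda)$.

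For $\lambda\in[1/2,1]$, a point has $\lambda-o(1)$ neighbors on average. With probability at least some $c_d>0$, there is also a point at graph distance exactly two. Indeed, in units of the connection radius, it suffices that two balls of radius $0.1$ be occupied, centered at distances $0.75$ and $1.5$ along a ray from the point. Thus $\phi(\lambda)\ge1+\lambda+c_d-o(1)$. Fix $\lambda_0<\lambda_1<1$ with $\phi(\lambda_0)\ge2+c$, and set $J=j(\lambda_1)$.

Deleting a point from a component $Q$ changes each of $\sum|Q|^2$, $\sum|Q|^3$ and the number of singletons by at most $|Q|^3$. By Efron–Stein, these quantities have variance $O(n)$, uniformly for $\lambda\le\lambda_1$. A point is isolated with probability at least $c$. Chebyshev's inequality and the exponential tail now give (G1).

For (G2), divide the cube into equal subcubes of volume about $C\log n/n$, with $C$ large. With high probability each contains between $1$ and $O(\log n)$ points, which gives both claims.

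For $\lambda<\lambda'\le1$, a point is isolated in $\Gamma(\lambda)$ but not in $\Gamma(\lambda')$ with probability at least $c(\lambda'-\lambda)$. Hence $\phi(\lambda')-\phi(\lambda)\ge c(\lambda'-\lambda)$. Choose the deterministic value $\lambda_*\in[1/m,\lambda_0]$ with $\phi(\lambda_*)=\kappa$, and put $\lambda_\pm=\lambda_*\pm n^{-1/4}$. By Chebyshev, with high probability
$$\gamma_{j(\lambda_-)}<-n^{-0.3},\qquad\gamma_{j(\lambda_+)}>n^{-0.3}.$$

The edges in (G4) then belong to $\Gamma(\lambda_+)\setminus\Gamma(\lambda_-)$. A given pair of points forms such an edge with probability at most $2n^{-5/4}$. The expected number of pairs of such edges within distance $CMh$ of each other is therefore $O((n^3+n^4M^d/n)\,n^{-5/2})=\tilde O(n^{1/2})$. Markov's inequality gives (G4).

For (G3), it suffices to count ordered pairs adjacent in $\Gamma(1/(2m))$ with $f(b)-f(a)>ch$. Since $f$ is Lipschitz and non-constant, it has a nonzero gradient on a set of positive measure. Substituting $b=a+hz$ and applying Fatou's lemma shows that, for small $c$, the expected count is $\Omega(n)$. Its variance is $O(n)$ by Efron–Stein. ∎

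From now on we fix such a $\mathcal P$. For $j<J$ we have $1/n\le\gamma_{j+1}-\gamma_j\le2M^2/n$. So every subinterval of $[\gamma_0,\gamma_J]$ of length $n^{-1/3}$ contains some $\gamma_j$. Also, if $\gamma_j\le0$ and $\varepsilon\ge n^{-1/3}$, then
$$\#\{i>j:\operatorname{lev}(e_i)\le\varepsilon\}\le Cn(\varepsilon+|\gamma_j|).\tag{A.1}$$
For $\varepsilon\ge\gamma_J$, this holds because $\gamma_J\ge c$.

#### Step 2. Prim's algorithm as a random walk

The *run* from a point $u$ lists the points as $y_1=u,y_2,\dots$, and we write $I_s=\{y_1,\dots,y_s\}$. On entering a block, the run lists the other $m-1$ points of that block in random order. It then moves to the unvisited point nearest to the visited set. This is Prim's algorithm on the blocks, so the edges it uses are the merged pairs, whatever the start. Superscripts indicate the start when needed.

Times $t\equiv1\pmod m$ are *greedy*, and the others are *random*. At a random time, $y_t$ is conditionally uniform on the unvisited points. At a greedy time $t>1$, the run uses the edge $e_i$ of least index that leaves $I_{t-1}$.

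The *source* of $y_t$ is $y_t$ itself if $t=1$ or $t$ is random. Otherwise it is the source of the other endpoint of the edge used at time $t$. By (2),
$$g(y)-g(\operatorname{src}y)=f(y)-f(\operatorname{src}y).\tag{A.2}$$

Fix $j\le J$. Let $D_t$ be the size of the $j$-cluster of $y_t$ if that cluster misses $I_{t-1}$, and $0$ otherwise. Put
$$W(s)=\sum_{t\le s\text{ random}}D_t-s,\qquad B(s)=\sum_{t\le s\text{ greedy}}D_t,\qquad Z=W+B.$$
Then $Z(s)\ge0$ counts the unvisited points in $j$-clusters that meet $I_s$.

A greedy step at time $t>1$ uses an edge of index greater than $j$ exactly when $Z(t-1)=0$. In that case we call $y_t$ a *seed*. We also call $y_1$ a seed. Since $B$ increases only at seeds,
$$B(s)\le M+\max_{0\le t\le s}(-W(t)).\tag{A.3}$$

If $s+1$ is a random time, then for $p=1,2$,
$$\mathbb E[D_{s+1}^p\mid y_1,\dots,y_s]=\frac{\sum_Q|Q|^{p+1}-\sum_{t\le s}D_t^{p+1}}{n-s}.\tag{A.4}$$
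Let $N$ be the martingale part of $W$. Its increments are bounded by $M$. By (G1), their conditional variances are at most $C$ up to time $n/2$. Equation (A.4) also gives
$$W(s)\ge\gamma_js-M^2s^2/n+N(s)-C.\tag{A.5}$$

**Lemma A.2.** *There is a deterministic $\rho=\tilde O(h)$ such that, with high probability, the following holds for all starts and all $t\le n^{2/3}\log^2n$. An edge used at time $t$ has level at most $(\log n)^6/\sqrt t$, and $y_t$ is within distance $\rho$ of its source.*

*Proof.* By Azuma and a union bound, with high probability $N(s)\ge-M\sqrt s\log n$ for all starts, all $j\le J$ and all $s$. If $e_i$ is used at time $s+1$, take $j=\min(i-1,J)$. Then $Z(s)=0$, so $W(s)\le0$, and (A.5) gives the level bound.

In particular, edges used after time $(\log n)^{13}$, within the stated range, have index at most $J$. The path from the source to $y_t$ thus consists of at most $(\log n)^{13}$ early edges followed by a path inside one $J$-cluster. Now apply (G1) and (G2). ∎

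Let $R(e)$ be the set of points within distance $\rho$ of an endpoint of $e$. Choose $\Lambda=\tilde O(1)$ to bound all $|R(e)|$ and the number of points in any ball of radius $\rho$. For a parameter $1\le\omega\le\log n$, put
$$k=m\lceil\omega n^{2/3}/m\rceil .$$

**Lemma A.3.** *There are constants $0<\beta_-\le\beta_+$ with the following property. Fix $A\ge1$ and suppose $|\gamma_j|\le Ak/n$. For some $\beta_j\in[\beta_-,\beta_+]$, any given run satisfies*
$$|W(s)-\gamma_js+\beta_js^2/n|\le k^2/n\quad\text{for all }s\le Ak,$$
*except with probability $Ce^{-c\omega^3}$. Here $c,C$ may depend on $A$.*

*Proof.* By Freedman, $\max_{s\le Ak}|N(s)|\le k^2/(2n)$ except with probability $2e^{-ck^3/n^2}$. On this event, (A.3) and (A.5) give $B(Ak)=\tilde O(n^{1/3})$. So greedy times contribute $\tilde O(n^{1/3})$ to $\sum D_t^2$.

Put $\mu_j=\frac1n\sum_Q|Q|^3$. By (A.4), at random times the conditional mean of $D_t^2$ is $\mu_j+\tilde O(n^{-1/3})$. By Azuma, outside a further event of probability at most $e^{-n^{0.1}}$,
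$$\sum_{t\le s}D_t^2=\mu_js/\kappa+O(n^{0.4})\quad\text{for all }s\le Ak.$$
Substitute this into (A.4) and use $\chi_j=\kappa+\tilde O(n^{-1/3})$. At a random time $s+1$, the conditional mean of $D_{s+1}$ is
$$\chi_j-\frac{\mu_j-\chi_j^2}{\kappa}\cdot\frac sn+O(n^{-0.6}).$$
Random times have density $1/\kappa$, so summing gives
$$W(s)=\gamma_js-\beta_js^2/n+N(s)+O(n^{0.1}),\qquad\beta_j=\frac{\mu_j-\chi_j^2}{2\kappa^2}.$$
Finally, $\mu_j-\chi_j^2$ is the variance of the cluster size of a uniform point. By (G1) it is at most $C$. The singletons make it at least $c(\chi_j-1)^2$, which is bounded away from zero. ∎

#### Step 3. Two runs meet

**Lemma A.4.** *For any points $u,v$, we have $P(I^u_k\cap I^v_k=\varnothing)\le Ce^{-c\omega^3}$.*

*Proof.* Choose $j$ with $\gamma_jn/k\in[\beta_++2,\beta_++3]$. Choose an integer $A\ge\beta_++3$ with $(\beta_++3)A-\beta_-A^2\le-4$. Suppose the conclusion of Lemma A.3 holds for both runs.

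Let $H$ be the set of points outside $I_k^u$ whose $j$-cluster meets $I_k^u$. Then $|H|=Z^u(k)\ge W^u(k)\ge k^2/n$.

For the run from $v$, we have $W^v\ge-k^2/n$ on $[0,k]$, so $B^v(k)\le2k^2/n$. We also have $W^v(Ak)\le-3k^2/n$. Since $Z^v\ge0$, there must be a seed at some time in $(k,Ak]$. Just before that time, the visited set is a union of $j$-clusters. Hence, if $I_k^v$ meets $H\cup I_k^u$, then $I_{Ak}^v$ meets $I_k^u$.

To bound the remaining probability, condition only on the first $k$ steps from $u$, with $|H|\ge k^2/n$. While the run from $v$ has avoided $H\cup I_k^u$, each of its random steps hits $H$ with probability at least $k^2/n^2$. It therefore avoids this set for $k$ steps with probability at most $e^{-k^3/(2n^2)}$.

This proves the bound for $I_k^u\cap I_{Ak}^v$. Replace $\omega$ by $\omega/(2A)$, and enlarge $C$ to cover $\omega<2A$. ∎

#### Step 4. Errors inside a piece

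In Steps 4–6 we choose $j$ with
$$-3k/n\le\gamma_j\le-2k/n,$$
and write $Q(a)$ for the $j$-cluster of $a$. Join two points if they share a block or a $j$-cluster, and call the resulting components *pieces*. From one seed until just before the next, a run visits exactly one piece. So the merging tree connects the blocks of each piece using edges of index at most $j$.

A *chain* of length $\ell\ge0$ from $a$ to $b$ is a sequence $a=a_0,b_0,a_1,b_1,\dots,a_\ell,b_\ell=b$ such that:

- $Q(a_i)=Q(b_i)$ for all $i$, and $a_i\ne b_i$ for $0<i<\ell$;
- for $1\le i\le\ell$, the points $b_{i-1}$ and $a_i$ are distinct and share a block, and these $\ell$ blocks are distinct.

Its *value* is $\sum_{i=0}^\ell(f(b_i)-f(a_i))$.

Any two points $a,b$ of a piece are joined inside it by a chain of value $g(b)-g(a)$. To see this, follow the merging tree from $a$ to $b$, record the blocks that are entered and left at different points, and apply (2).

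There are $n(\chi_j-1)$ ordered pairs $(a,b)$ of distinct points in a common $j$-cluster. Let $\xi_1,\xi_2,\dots$ be independent copies of $f(b)-f(a)$ for a uniform such pair, and let $S_\ell=\xi_1+\dots+\xi_\ell$. The $\xi_i$ are symmetric and bounded by $\tilde O(h)$. By (G3), $P(\xi_1\ge ch)\ge c$.

Suppose a union $U$ of blocks with $|U|\le2k$ has been revealed, and the remaining partition is uniform. Let $1\le\ell\le k/m$. Revealing blocks one at a time shows that $\ell$ prescribed pairs outside $U$ lie in $\ell$ distinct blocks with probability at most $((m-1)/(n-3k))^\ell$. Moreover,
$$\frac{(m-1)\,n(\chi_j-1)}{n-3k}=\frac{1+m\gamma_j}{1-3k/n}\le1-\frac kn .$$
Hence the expected number of chains of length $\ell$ from $a$ to $b$ that avoid $U$ and have value in a set $T$ is at most
$$\frac Cn\Big(1-\frac kn\Big)^{\ell-1}\sum_{a'\in Q(a),\,b'\in Q(b)}P\big(f(a')-f(a)+S_{\ell-1}+f(b)-f(b')\in T\big).\tag{A.6}$$

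**Lemma A.5.** *With high probability, every chain has length less than $\ell_1=\lceil n^{1/3}\log^2n\rceil$, and $g$ varies by $\tilde O(n^{1/6}h)$ on every piece.*

*Proof.* Sum (A.6) over $a,b$ with $U=\varnothing$. The expected number of chains of length $\ell_1$ is $\tilde O(n)e^{-c\log^2n}$, and every longer chain contains one. For $\ell<\ell_1$, Hoeffding's inequality gives $|S_{\ell-1}|\le\|\xi_1\|_\infty\sqrt{\ell_1}\log n$ except with probability $2e^{-(\log n)^2/2}$. The other terms in the value are $\tilde O(h)$. Summing (A.6) over $a,b,\ell$ completes the proof. ∎

#### Step 5. Proof of part (a)

Take $\omega=\log n$. By Lemma A.4, with high probability every two runs meet by time $k$. It therefore suffices to show that $|g(y)-g(u)|=\tilde O(n^{1/6}h)$ for all $u$ and all $y\in I_k^u$.

For a seed $a\ne u$, define its *parent* to be the seed of the piece containing $\operatorname{src}a$. The parent is visited earlier than $a$. By (A.2) and Lemmas A.2 and A.5, the values of $g$ at a seed in $I_k^u$ and at its parent differ by $\tilde O(n^{1/6}h)$. It remains to prove that every such seed has $\tilde O(1)$ ancestors.

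Let $q$ be a large constant. At most $(\log n)^q$ ancestors are visited by time $(\log n)^q$. Cover the later times up to $k$ by $O(\log n)$ intervals $(t,\min(2t,k)]$. Fix one of them, and put
$$\varepsilon=(\log n)^6/\sqrt t,\qquad\sigma=t/(\log n)^q\ge1.$$
Call a seed *regular* if it is visited in this interval, its edge has level at most $\varepsilon$, and it is within distance $\rho$ of its source. By Lemma A.2, with high probability all seeds in the interval are regular. Call a seed *small* if its piece has at most $\sigma$ points.

Sources of regular seeds lie in the deterministic set
$$V=\bigcup\{R(e_i):i>j,\ \operatorname{lev}(e_i)\le\varepsilon\}.$$
By (A.1), $|V|=\tilde O(n/\sqrt t)$.

We claim that, given the past at a seed visited by time $k$, the size $\zeta$ of its piece satisfies
$$\mathbb E\min(\zeta,\sigma)=\tilde O(\sqrt\sigma).\tag{A.7}$$
Observe $Z$ at multiples of $m$, starting at the end of the seed's block, where $Z\le mM$. Until it reaches zero, each increment is $-m$ plus the sum of $m-1$ variables $D$. Up to time $2k$, each of these has conditional mean at most $n\chi_j/(n-2k)\le\kappa$. So $Z$ is a nonnegative supermartingale. Its increment is $-1$ when all $m-1$ new points are singleton clusters, which has probability at least $c$.

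Stop when $Z=0$, when $Z>\sqrt\sigma$, or after $\lceil\sigma/m\rceil$ increments. Put $Y=\sqrt\sigma+mM$, so that $0\le Z\le Y$ up to this time. The nonnegative process $Z(2Y-Z)$ has drift at most $-c$ per increment. Hence the expected number of increments is at most $2YmM/c$. The probability of stopping above $\sqrt\sigma$ is at most $mM/\sqrt\sigma$. These two bounds prove (A.7).

Each random step hits $V$ with conditional probability at most $2|V|/n$. Each point is the source of at most $\Lambda$ regular seeds. So, given the past at a regular seed,
$$\mathbb E\big[\#\{\text{its regular children}\}\cdot\mathbf 1\{\text{it is small}\}\big]\le\Lambda\cdot\frac{2|V|}n\cdot\tilde O(\sqrt\sigma)=\tilde O\big(\sqrt{\sigma/t}\big).$$
The hidden logarithmic power does not depend on $q$, so we can fix $q$ to make this at most $1/2$.

Let $F_p$ count the regular seeds whose $p$ nearest ancestors are all regular and small. Whether a seed is counted is known when it is visited. Hence $\mathbb EF_{p+1}\le\frac12\mathbb EF_p$, and $F_0\le n$. For $p=\lceil4\log_2n\rceil$, with high probability $F_p=0$ for every start and every interval.

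An interval contains at most $t/\sigma+1$ seeds that are not small. Any ancestral line therefore has at most $(t/\sigma+2)(p+2)=\tilde O(1)$ seeds in the interval. Summing over the intervals proves (a).

#### Step 6. Proof of part (b)

The blocks are exchangeable, so it suffices to study $g(v)-g(u)$ for independent uniform points $u,v$. These share a block with probability $1/K$. Fix a constant $\omega\ge1$.

Suppose the two runs meet by time $k$. Consider the first piece in the run from $v$ that the run from $u$ enters by time $k$. Let $a=y^u_{s+1}$ and $b=y^v_{t+1}$ be the two seeds of this piece. Then $s,t<k$, the sets $I_s^u$ and $I_t^v$ are disjoint, and the piece avoids both.

**Lemma A.6.** *The probability that the runs meet by time $k$ and $Q(a)=Q(b)$ is $o(1)$.*

*Proof.* If $s=0$, then $u$ lies in a $j$-cluster meeting $I_k^v$, which has probability at most $kM/n$. The case $t=0$ is symmetric.

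Otherwise, $a$ and $b$ are reached by edges $e,e'$ of index greater than $j$ that touch the same $j$-cluster. The endpoints of $e,e'$ outside this cluster lie in the disjoint sets $I_s^u$ and $I_t^v$, so $e\ne e'$.

Define $\tau(e)=\min\{k,(\log n)^{12}/\operatorname{lev}(e)^2\}$ if $\operatorname{lev}(e)>0$, and $\tau(e)=k$ otherwise. On the event of Lemma A.2, the source of $a$ lies in $R(e)$ and is visited by time $\tau(e)$. The same holds for $b$ and $e'$.

Fix $e,e'$ and the times of the two sources. The first source lies in $R(e)$ with probability at most $2\Lambda/n$. Reveal the run from $u$ to the end of that block. As long as the run from $v$ has avoided the revealed set, each of its random steps is uniform on at least $n/2$ points, and so is its start. The second source thus contributes another factor $2\Lambda/n$. Up to $o(1)$, the required probability is at most
$$\tilde O(n^{-2})\sum_{e\ne e'}\tau(e)\tau(e'),$$
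where the sum runs over edges of index greater than $j$ that touch a common $j$-cluster.

By (G2), each $e$ has $\tilde O(1)$ partners $e'$. Applying (A.1) to dyadic ranges of levels gives $\sum_{i>j}\tau(e_i)=\tilde O(n^{4/3})$. So pairs in which some level exceeds $n^{-0.3}$ contribute $\tilde O(n^{4/3+0.6})$ to the sum. By (G4), the other pairs contribute $O(n^{0.6}k^2)$. The resulting bound is $\tilde O(n^{-1/15})$. ∎

By Lemma A.3 and (A.3), both runs satisfy $B(k)\le B_*:=Ck^2/n$ except with probability $Ce^{-c\omega^3}$.

Now fix multiples $s,t<k$ of $m$. Condition on $u$, $v$, the first $s$ steps from $u$ and the first $t$ steps from $v$. This determines $a=y^u_{s+1}$ and $b=y^v_{t+1}$, as well as $g(a)-g(u)$ and $g(v)-g(b)$. It also determines the event $E_{s,t}$ that $a$ and $b$ are seeds with $B^u(s+1),B^v(t+1)\le B_*$. The partition outside $U=I_s^u\cup I_t^v$ is still uniform. By the definition of $B$,
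$$\sum_{s,t}\mathbf 1_{E_{s,t}}\,|Q(a)|\,|Q(b)|\le B_*^2.\tag{A.8}$$

The inequality $|g(v)-g(u)|\le\delta n^{1/6}h$ confines $g(b)-g(a)$ to an interval $T$ of length $2\delta n^{1/6}h$, which is determined by the conditioning. Apply Lemmas A.4–A.6. Outside an event of probability $Ce^{-c\omega^3}+o(1)$, this inequality implies that, for some $s,t$, the event $E_{s,t}$ holds and some chain from $a$ to $b$ avoids $U$, has length $1\le\ell<\ell_1$, and has value in $T$.

By Kolmogorov–Rogozin, each probability in (A.6) is at most $C\delta n^{1/6}/\sqrt\ell$. For $\ell=1$ this is trivial when $n$ is large. By (A.6) and (A.8), such a chain exists with probability at most
$$B_*^2\cdot\frac Cn\cdot\delta n^{1/6}\sum_{\ell\ge1}\frac{(1-k/n)^{\ell-1}}{\sqrt\ell}\le C\,\frac{k^4}{n^3}\,\delta n^{1/6}\sqrt{\frac nk}\le C\omega^4\delta .$$
Therefore
$$\limsup_{n\to\infty}P\big(|g(v)-g(u)|\le\delta n^{1/6}h\big)\le C\omega^4\delta+Ce^{-c\omega^3}.$$
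Taking $\omega=\delta^{-1/8}$ gives the bound $C\sqrt\delta$. All estimates are uniform over point sets satisfying Lemma A.1, so Theorem 1 follows. ∎

### A.2 Proof for Corollary 1

For $d\le5$, Theorem 1(a) gives recovery. For $d\ge6$ we have $n^{1/6-1/d}\ge1$, so Theorem 1(b) with a small $\delta$ rules it out.

For $d\ge7$, Theorem 1(b) gives $|\Delta(x_1,x_2)|\to\infty$ in probability. Exchanging the bias features of the two components preserves the law of the design and, by (2), reverses the sign of $\Delta$. So $\Delta$ has a symmetric law. The true log-ratio of the relevances is bounded, which proves item 1.

If all click probabilities are at least $c_0>0$, an exact $[0,1]$-valued fit has $r,r'\in[c_0,1]$. Then $|\Delta|\le2\log(1/c_0)$, an event whose probability tends to zero. This proves item 2. ∎

### A.3 Proof for Proposition 1

By (2), $g$ changes by at most $L\,\mathcal C(G_i,G_j)$ across a tree edge. In a shortest-path tree, $g$ is therefore within $L\operatorname{diam}$ of its value at the root. This gives the upper bound.

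For the lower bound, take components $G,G'$ at distance $\operatorname{diam}$. Set $\psi(X_t)=\operatorname{dist}(G,G_i)$ for $t\in G_i$. This function is $1$-Lipschitz on the bias features and constant on components. Extend it to a $1$-Lipschitz function $\mathbb R^d\to[0,\operatorname{diam}]$. Evaluating $\psi$ at a ranking feature through its component, consider the two models
$$(o,r)=\big(e^{-L\psi},\,e^{L(\psi-\operatorname{diam})}\big),\qquad(o,r)=\big(e^{L(\psi-\operatorname{diam})},\,e^{-L\psi}\big).$$
In both, every click probability equals $e^{-L\operatorname{diam}}$. Their log-ratios of relevance between $G'$ and $G$ are $L\operatorname{diam}$ and $-L\operatorname{diam}$. Any estimate is at distance at least $L\operatorname{diam}$ from one of these. ∎

### A.4 Proof for Theorem 2

**Step 1.** For the upper bound we use two published facts.

- There is a measure-preserving map $\Phi:[0,1]\to[0,1]^d$ that is Hölder with exponent $1/d$ (Milne, 1980). Traversing it forward and then backward, we may assume $\Phi(0)=\Phi(1)$.
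- A cycle on $2K$ vertices together with a uniformly random perfect matching has diameter $O(\log K)$ with high probability (Bollobás and Chung, 1988).

Keep two bias factors from each component, and realize their features as $\Phi(U_i)$ with independent uniform $U_i$. Arrange them in a cycle in the order of the $U_i$. The components induce a uniform perfect matching on this cycle, independent of the order statistics.

For each pair of vertices, choose a shortest path using only the matching. With high probability each path has $O(\log n)$ cycle edges. Uniform spacings are exchangeable, so a binomial tail bound shows that the spacings $z_i$ on any one path sum to $O(\log n/n)$ except with probability $n^{-3}$. Matching edges stay inside a component and cost nothing. The cost of the path is thus at most
$$C\sum_iz_i^{1/d}\le Ch\sum_i(1+nz_i)=O(h\log n).$$
A union bound over pairs gives the upper bound.

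**Step 2.** For the lower bound, count paths from $G_1$ through distinct components. At each step there are at most $m$ choices of a departure point and $n$ choices of an arrival point in a new component. Given the earlier points, the arrival point is uniform. So for $\alpha>0$, the step length $z$ has conditional expectation $\mathbb Ee^{-\alpha z/h}\le C/(\alpha^dn)$.

For a large constant $\alpha$, the expected number of components within distance $wh$ of $G_1$ is therefore at most
$$e^{\alpha w}\sum_{\ell\ge0}(Cm/\alpha^d)^\ell\le2e^{\alpha w}.$$
With $w=\log n/(2\alpha)$, this is $2\sqrt n=o(K)$. Hence $\operatorname{diam}>wh$ with high probability. The minimax statement follows from Proposition 1. ∎

## B Algorithm

**Algorithm 1: Shortest-path merging**

*Input:* a dataset $\mathcal D$ and its bias features. *Output:* $K-1$ pairs to merge.

1. Compute the components $G_1,\dots,G_K$ of the IG.
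2. For each pair of components, compute the cost (1) and a pair of bias factors attaining it.
3. Run Dijkstra's algorithm from $G_1$ with these costs.
4. Return the pairs attached to the edges of the resulting tree.

Given the components, the algorithm takes $O(dn^2)$ time. It does not need to know the Lipschitz constant.
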